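# A SHORT PROOF THAT ACCUMULATION POINTS OF REWEIGHTED NON-CONVEX TV DENOISING ARE STATIONARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung, Jeong and Yun remove impulse noise by applying an iteratively reweighted $\ell_1$ algorithm to a box-constrained non-convex total variation model. They proved that, with exact subproblem solutions and a smoothing parameter decreasing to zero, an accumulation point is stationary if its discrete gradient and Hessian vanish at no pixel. We derive this theorem from one inequality, used twice. The same inequality gives proximal stationarity of every accumulation point, without the non-vanishing assumption.

**1. Introduction.** We are concerned with the variational removal of impulse noise, which corrupts some pixels of an image and leaves the others intact. An $\ell_1$ fidelity term suits such outliers [6]. Jung, Jeong and Yun [3] combined it with $\ell_q$ penalties, $0<q<1$, on first and second differences, and solved the resulting model by iterative reweighting [1, 2]. Their main result [3, Theorem 3.1] is the stationarity theorem stated in the abstract.

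The proof in [3], like that of Lu [4] for a smooth fidelity term, works with a function of additional variables. It minimizes over these variables, combines three descent estimates, identifies the limit of the function values, and then returns to the subproblem.

Shorter arguments are known in neighboring settings. Razaviyayn, Hong and Luo [7, Theorem 1] treat a fixed objective with a tight, jointly continuous majorant. Yurtsever and Sra [10, Lemma 2.1] bound the Frank–Wolfe gap of a continuously differentiable concave function by its decrease in one step. Merino, Riera and Villacís [5] use a related gap for a fixed smoothing of non-convex total variation (TV). These results do not directly cover the algorithm of [3], whose smoothed objective changes at each step and whose weights may be unbounded. The closest setting is that of Wang, Zhang, Shi and Hu [9], who use the same kind of smoothed objective with a decreasing parameter, for a smooth fidelity term and penalties on disjoint groups of variables.

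Our proof rests on two choices. We count the fidelity as one more power term, with exponent one, so that the subproblem is linear in a single vector of magnitudes. We also leave the competitor in the descent inequality arbitrary, so that this inequality gives both descent and optimality in the limit. No auxiliary variable or majorant is constructed, the limit of the objective values is never identified, and $u^{(k+1)}-u^{(k)}$ is never estimated; see Theorem 3.1. The underlying principle is not new: our inequality is the gap bound of [10], adapted to a smoothed objective as in [9]. The contribution is the reduction of the whole proof to that bound. Theorem 4.1, which is not needed for Theorem 3.1, then removes the non-vanishing assumption.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\partial$ is the subdifferential of a convex function, and $N_P$ is the normal cone of a convex set $P$. We put $t^0=1$ for all $t\ge0$.

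**2. The NCTV$\ell_1$ model.** Let $b\in\mathbb R^n$ be the observed image and let $U=[0,C]^n$ with $0<C<\infty$. For $c_1,c_2\ge0$ and $0<q_1,q_2<1$, the model of [3] is

$$
\min_{u\in U}\ F(u):=\|u-b\|_1+c_1\sum_{i=1}^n\|(\nabla u)_i\|^{q_1}+c_2\sum_{i=1}^n\|(\nabla^2u)_i\|^{q_2}. \tag{1}
$$

Here $(\nabla u)_i$ and $(\nabla^2u)_i$ are the vectors of first and second differences at pixel $i$. We use only their linearity in $u$.

Omitting terms with a zero coefficient and numbering the rest, we write

$$
F(u)=\sum_{j=0}^m a_j\,g_j(u)^{p_j},\qquad g=(g_0,\dots,g_m).
$$

Thus $g_0(u)=\|u-b\|_1$ and $a_0=p_0=1$. For $j\ge1$ we have $g_j(u)=\|D_ju\|$, where $(D_ju,a_j,p_j)$ is $((\nabla u)_i,c_1,q_1)$ or $((\nabla^2u)_i,c_2,q_2)$ for some $i$. Each $g_j$ is nonnegative, convex and Lipschitz, and each $a_j$ is positive.

**3. Iteratively reweighted $\ell_1$ algorithm and its accumulation points.** In this notation the algorithm of [3] reads as follows.

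---

**Algorithm 1** (IR$\ell_1$). Given $u^{(0)}$, $\eta^{(0)}\ge0$ and $\nu\in(0,1)$, repeat for $k=0,1,\dots$:

1. Set $w_j^{(k)}=a_jp_j\big(g_j(u^{(k)})+\eta^{(k)}\big)^{p_j-1}$ for $0\le j\le m$, and choose any
$$u^{(k+1)}\in\arg\min_{u\in U}\ \langle w^{(k)},g(u)\rangle .$$
2. Set $\eta^{(k+1)}=\nu\eta^{(k)}$.

---

These are the weights used in the proof in [3]; see also Section 5. The value $\eta^{(0)}=0$ is allowed as long as the weights are defined. (If an infinite weight is read as the constraint $D_ju=0$, that constraint persists, and no accumulation point satisfies the hypothesis of Theorem 3.1.)

A point $u^*\in U$ with $D_ju^*\ne0$ for all $j\ge1$ is *stationary* for (1) if

$$
0\in\sum_{j=0}^m w_j^*\,\partial g_j(u^*)+N_U(u^*),\qquad w_j^*:=a_jp_j\,g_j(u^*)^{p_j-1}. \tag{2}
$$

This is the condition of [3], written as one inclusion in $\mathbb R^n$.

We use two textbook facts. First, a concave power lies below its tangents:

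$$
s^p-t^p\le p\,t^{p-1}(s-t)\qquad(s\ge0,\ t>0,\ 0<p\le1). \tag{3}
$$

For $p=1$ this is an identity, also at $t=0$. The second is the *convex optimality condition* [8, Theorem 23.8]. For finitely many convex functions $f_j:\mathbb R^n\to\mathbb R$ and polyhedra $P_l$, a point $x\in\bigcap_lP_l$ minimizes $\sum_jf_j$ over $\bigcap_lP_l$ if and only if $0\in\sum_j\partial f_j(x)+\sum_lN_{P_l}(x)$.

**Theorem 3.1** (Jung, Jeong and Yun). *If an accumulation point $u^*$ of the iterates of Algorithm 1 satisfies $(\nabla u^*)_i\ne0$ and $(\nabla^2u^*)_i\ne0$ at every pixel $i$, then it is stationary for (1).*

**Proof.** Put $E_k=\sum_ja_j\big(g_j(u^{(k)})+\eta^{(k)}\big)^{p_j}\ge0$. For every $u\in U$,

$$
E_{k+1}-E_k\ \le\ \big\langle w^{(k)},\,g(u^{(k+1)})-g(u^{(k)})\big\rangle\ \le\ \big\langle w^{(k)},\,g(u)-g(u^{(k)})\big\rangle, \tag{4}
$$

first by (3) and $\eta^{(k+1)}\le\eta^{(k)}$, and then by the choice of $u^{(k+1)}$.

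Taking $u=u^{(k)}$, which lies in $U$ for $k\ge1$, shows that $\{E_k\}_{k\ge1}$ is nonincreasing. Hence $E_{k+1}-E_k\to0$.

Now fix $u\in U$ and let $k\to\infty$ in (4) along a subsequence with $u^{(k)}\to u^*$. Since $\eta^{(k)}\to0$ and $g_j(u^*)>0$ for $j\ge1$, the weights tend to $w^*$, and we obtain $0\le\langle w^*,g(u)-g(u^*)\rangle$. So $u^*\in U$ minimizes $\sum_jw_j^*g_j$ over $U$, and the convex optimality condition gives (2). ∎

**4. Accumulation points with vanishing differences.** The hypothesis of Theorem 3.1 excludes images with a flat region. If forward differences are set to zero across the last row and column, it even fails at the corner pixel of every image. To remove it, we use in (4) only competitors that vanish where $u^*$ does, in the sense made precise below. Lu uses this restriction for coordinatewise penalties [4, Theorem 3.6]. For a different algorithm, based on support shrinking, convergence for non-Lipschitz gradient penalties is studied in [11].

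**Theorem 4.1.** *Let $u^*$ be any accumulation point of the iterates of Algorithm 1, and let $Z=\{j\ge1:D_ju^*=0\}$. Define $w_j^*$ as in (2) for $j\notin Z$. Then there are vectors $y_j$, $j\in Z$, such that*

$$
0\in\sum_{j\notin Z}w_j^*\,\partial g_j(u^*)+\sum_{j\in Z}D_j^Ty_j+N_U(u^*). \tag{5}
$$

*Moreover, $u^*$ is proximally stationary: there is $K\ge0$ such that $F(u)\ge F(u^*)-K\|u-u^*\|^2$ for all $u\in U$ near $u^*$.*

**Proof.** Neither (4) nor $E_{k+1}-E_k\to0$ used the hypothesis on $u^*$. Let

$$
L=\{u:D_ju=0\text{ for all }j\in Z\},\qquad G=\sum_{j\notin Z}w_j^*g_j .
$$

For $u\in U\cap L$, the terms with $j\in Z$ on the right of (4) equal $-w_j^{(k)}g_j(u^{(k)})\le0$, so they may be dropped. The other weights converge along the subsequence, and the limit gives $G(u)\ge G(u^*)$. Since $N_L(u^*)=L^\perp=\sum_{j\in Z}\operatorname{range}D_j^T$, the convex optimality condition on $U\cap L$ is (5).

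For any $u\in U$, pairing (5) with $u-u^*$ gives

$$
G(u)-G(u^*)\ge-\sum_{j\in Z}\langle y_j,D_ju\rangle\ge-\sum_{j\in Z}\|y_j\|\,g_j(u).
$$

For $j\notin Z$, the function $t^{p_j}$ is linear or is smooth near $g_j(u^*)>0$, and $g_j$ is Lipschitz. By Taylor's formula there is $K\ge0$ such that, for $u\in U$ near $u^*$,

$$
\begin{aligned}
F(u)-F(u^*)+K\|u-u^*\|^2&\ge G(u)-G(u^*)+\sum_{j\in Z}a_jg_j(u)^{p_j}\\
&\ge\sum_{j\in Z}\big(a_jg_j(u)^{p_j}-\|y_j\|\,g_j(u)\big).
\end{aligned}
$$

For $j\in Z$ we have $a_j>0$, $p_j<1$ and $g_j(u^*)=0$. Hence every term of the last sum is nonnegative near $u^*$. ∎

Both proofs apply to any nonincreasing sequence $\eta^{(k)}\to0$. They also apply if $u^{(k+1)}\in U$ attains the minimum value of the subproblem only up to an error $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k<\infty$. Indeed, adding $\sum_{l\ge k}\varepsilon_l$ to $E_k$ restores the inequality between the two ends of (4), which is all that was used.

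**5. An example.** Take a $1\times2$ image with periodic differences and put $d=u_2-u_1$. At both pixels, $\|(\nabla u)_i\|=|d|$ and $\|(\nabla^2u)_i\|=2|d|$. Let $C=4$, $b=(0,4)$, $c_1=1$, $q_1=\tfrac12$, $c_2=0$ and $0<\eta^{(0)}<1$. On $U$,

$$
F(u)=2|d|^{1/2}+4-d,\qquad \langle w^{(k)},g(u)\rangle=\frac{|d|}{(|d^{(k)}|+\eta^{(k)})^{1/2}}+4-d .
$$

If $d^{(k)}=1-\eta^{(k)}$, every $u\in U$ with $d\ge0$ solves the subproblem. Therefore $u^{(k)}=(r_k,\ r_k+1-\eta^{(k)})$, with $r_k$ alternately $1$ and $2$, is a valid sequence of iterates. Its accumulation points $(1,2)$ and $(2,3)$ satisfy the hypothesis of Theorem 3.1, but $u^{(k+1)}-u^{(k)}\not\to0$. So, with arbitrary choices of minimizers, the theorem cannot be strengthened to convergence of the iterates, nor proved by showing that the steps vanish.

The example also settles a point of reading. In our copy of [3], the display defining the weights has $1/(t+\eta)$ where the proof uses $q(t+\eta)^{q-1}$. With the reciprocal weights, the subproblem would minimize $2|d|/(|d^{(k)}|+\eta^{(k)})+4-d$, and $u^{(k)}=(1,\,3-\eta^{(k)})$ would be a valid sequence. Its limit is interior to $U$, and there the derivative of $F$ in $d$ is $2^{-1/2}-1\ne0$. The theorem must therefore be read with the weights of Algorithm 1.

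**6. Conclusions.** The stationarity theorem of [3] follows from inequality (4), applied once to the current iterate and once to a fixed competitor. Restricting the competitor to a subspace extends the result to accumulation points with vanishing differences. These statements concern the outer iteration, with exact subproblem solutions or summable errors. They do not cover an inner solver stopped after a fixed number of steps.

## REFERENCES

[1] E. J. Candès, M. B. Wakin and S. P. Boyd, Enhancing sparsity by reweighted $\ell_1$ minimization, *J. Fourier Anal. Appl.*, 14 (2008), 877–905.

[2] X. Chen and W. Zhou, Convergence of the reweighted $\ell_1$ minimization algorithm for $\ell_2$-$\ell_p$ minimization, *Comput. Optim. Appl.*, 59 (2014), 47–61.

[3] Y. M. Jung, T. Jeong and S. Yun, Non-convex TV denoising corrupted by impulse noise, *Inverse Probl. Imaging*, 11 (2017), 689–702.

[4] Z. Lu, Iterative reweighted minimization methods for $l_p$ regularized unconstrained nonlinear programming, arXiv:1210.0066, 2012.

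[5] P. Merino, D. Riera and D. Villacís, DC optimization for quasinormed total variation image reconstruction, arXiv:2611.36587, 2026.

[6] M. Nikolova, A variational approach to remove outliers and impulse noise, *J. Math. Imaging Vision*, 20 (2004), 99–120.

[7] M. Razaviyayn, M. Hong and Z.-Q. Luo, A unified convergence analysis of block successive minimization methods for nonsmooth optimization, *SIAM J. Optim.*, 23 (2013), 1126–1153; arXiv:1209.2385.

[8] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[9] H. Wang, F. Zhang, Y. Shi and Y. Hu, Nonconvex and nonsmooth sparse optimization via adaptively iterative reweighted methods, arXiv:1810.10167.

[10] A. Yurtsever and S. Sra, CCCP is Frank-Wolfe in disguise, arXiv:2206.12014, 2022.

[11] Z. Zheng, M. Ng and C. Wu, A globally convergent algorithm for a class of gradient compounded non-Lipschitz models applied to non-additive noise removal, *Inverse Problems*, 36 (2020).
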